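\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Perrw}{\P_{\mathrm{errw}}}
\newcommand{\Psrw}{\P_{\mathrm{srw}}}
\newcommand{\Eerrw}{\E_{\mathrm{errw}}}
\newcommand{\Esrw}{\E_{\mathrm{srw}}}
\newcommand{\rate}{\mathsf{r}}

\title{Exact Asymptotics of the Trajectory-level KL Divergence\\ for Edge-reinforced Random Walks on Finite Graphs}
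\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge-reinforced random walk (ERRW) on a finite graph is a mixture of reversible Markov chains. Given two vectors of initial weights, the Kullback--Leibler (KL) divergence between the laws of the first $T$ steps increases to the KL divergence between the two mixing measures. Ding and Anantharam~\cite{DA26} proved polynomial upper bounds on the difference, and asked for its true rate of decay and for the dependence of that rate on the graph and the weights.

We answer this question for every finite connected graph and every pair of weight vectors, and we also identify the leading constant. The difference is asymptotic to a positive multiple of $T^{-1}$, $T^{-1}(\log T)^k$ or $T^{-\alpha}(\log T)^{k-1}$, according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. Here $\alpha$ is the value of an explicit minimum-cut problem, and $k$ is the length of the longest nested chain of its minimizers. In particular, the rate is $1/T$ whenever all initial weights exceed $2$. This threshold is optimal, and replaces the earlier $4+2\sqrt5$. The theorem also corrects the rates previously stated for the star, and it extends to R\'enyi divergences and to Fisher information.
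\end{abstract}

\section{Introduction}
\label{sec:intro}

In the edge-reinforced random walk (ERRW) of Coppersmith and Diaconis, each edge carries a weight that grows by one at every crossing, and the walker selects its next edge in proportion to the current weights. On a finite graph the same process can be generated in two stages. One first draws random conductances, called the environment, from an explicit mixing measure, and then runs the associated reversible Markov chain~\cite{KR00,MOR08}. An infinite trajectory reveals the environment, while a finite trajectory reveals it only in part.

This paper determines how much information about the initial weights is lost by stopping at time $T$. Let $A^{(0)}\ne A^{(1)}$ be two weight vectors, with mixing measures $\mu_0,\mu_1$ and $T$-step trajectory laws $P_0^{(T)},P_1^{(T)}$. Set
\[
\Gap_T:=\KL(\mu_0\|\mu_1)-\KL(P_0^{(T)}\|P_1^{(T)}).
\]
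When $A^{(0)}$ is tested against $A^{(1)}$ from independent trajectories, $\Gap_T$ is the loss in the Stein exponent due to their finite length. Let $\underline a$ be the smallest entry of the two vectors. Ding and Anantharam~\cite[Corollary~6.14]{DA26} showed that $\Gap_T=O(T^{-r})$ for every $r<\min\{\underline a/8,3/4\}$, and that $\Gap_T=O(1/T)$ if $\underline a>4+2\sqrt5$. Finding the correct rate on general graphs is the first open problem in their paper.

We prove the following.
\begin{itemize}
\item \emph{Exact asymptotics on every graph.} Call a nonempty connected set of edges $H$ a \emph{trap} if it omits an edge on which $A^{(0)}$ and $A^{(1)}$ differ. Writing $V(H)$ for its vertex set and $v_0$ for the starting point, give it the cost
\[
c(H)=\frac12\sum_{e\notin H}a^{(0)}_e\,|e\cap V(H)|+\frac12\,\1(v_0\notin V(H)).
\]
Let $\alpha$ be the least cost of a trap, and let $k$ be the largest number of strictly nested traps of cost $\alpha$. Theorem~\ref{thm:main} gives
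\[
\Gap_T\sim C\cdot
\begin{cases}
T^{-1},&\alpha>1,\\
T^{-1}(\log T)^k,&\alpha=1,\\
T^{-\alpha}(\log T)^{k-1},&\alpha<1,
\end{cases}
\]
with an integral formula for $C\in(0,\infty)$ in each case. The exponent $\alpha$ is computable by minimum cuts.

\item \emph{Optimal thresholds.} The gap is never of smaller order than $1/T$. It has exactly this order if all entries of $A^{(0)}$ exceed $2$, or if they exceed $1$ and the graph has no bridge. Neither threshold can be lowered. On the star we evaluate the constants, and find that the transition occurs at weight $2$ rather than at the weight $1$ stated in~\cite{DA26}.

\item \emph{Other measures of information.} The same three regimes govern the loss in R\'enyi divergence and in Fisher information.
\end{itemize}

The slow regimes have a simple cause. In rare environments the walk spends almost all of its first $T$ steps in a trap, and so learns little about an edge on which the hypotheses disagree. Nested traps of equal cost allow this to happen on many combinations of scales, which produces the logarithms.

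Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelims} collects the facts about ERRW that we need. Section~\ref{sec:traps} introduces traps and the objects that enter the constants. The main theorem is stated and proved in Section~\ref{sec:main}, and extended in Section~\ref{sec:renyi}. Section~\ref{sec:discussion} lists some remaining questions.

\section{Related Work}
\label{sec:related}

The mixing measure of ERRW is given by the magic formula of Coppersmith and Diaconis; proofs appear in~\cite{KR00,MOR08,STZ17}. Diaconis and Rolles~\cite{DR06} showed that these measures form a conjugate family of priors for reversible chains. Ding and Anantharam~\cite{DA25} studied estimation of the initial weights from independent trajectories.

The closest work is~\cite{DA26}, and we take two things from it. The first is the expression of $\Gap_T$ as an expected posterior divergence (Proposition~\ref{prop:gap} below). The second is the idea of ordering the edges by conductance and reading off one exponent for each level set. Our cost $c(H)$ equals the exponent denoted there by $A(E\setminus H)$, for which they prove the lower bound $\underline a/2$. They pass from the environment to the walk through Cheeger's inequality and concentration bounds. We use instead a resistance estimate that involves only the relevant level sets, together with two limit theorems for the walk in degenerating environments.

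Traps are familiar from random walks in Dirichlet environments, which correspond to reinforcement of directed edges. Tournier~\cite{Tou09} showed that the integrability exponent of the Green function there is the least exit weight of a strongly connected edge set, and his proof contracts such sets. Our $\alpha$ is an analogue of his exponent. His tail estimate has an unspecified power of the logarithm, and his environment, unlike ours, is independent across vertices. For undirected ERRW on $\mathbb Z^d$, atypical environments are used by Basu, Dhar, Kozma and Velusamy~\cite{BDKV} to study the first return time.

The regions obtained by ordering the edge variables are the Hepp sectors of the theory of Feynman integrals. In that theory, the factorization of the spanning-tree polynomial along nested subgraphs is standard; see Panzer~\cite{Pan19}. Asymptotics of the form $T^{-\alpha}(\log T)^{k-1}$ are likewise typical of singular Laplace integrals~\cite{Wat09}, and exponential limit laws for rare exits are classical~\cite{Kei79}. In regular parametric models the prior affects the one-step predictive KL risk at order $T^{-2}$ (see, for instance,~\cite{Asl06}), which is consistent with our regime $\alpha>1$. We know of no earlier determination of the order of $\Gap_T$ on general graphs.

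\section{Preliminaries on ERRW}
\label{sec:prelims}

Let $G=(V,E)$ be a finite connected simple graph with $n$ vertices and $m\ge2$ edges. (If $m=1$ the walk is deterministic and the gap is zero.) Fix $v_0\in V$ and $A=(a_e)\in(0,\infty)^E$. For a vector $z$ indexed by a set of edges, $z_v$ is the sum of its entries over the edges at $v$. The only exception is the count $N_v$ defined below. Put
\[
b_v:=\frac{a_v+1-\1(v=v_0)}2 .
\]
Between positive quantities, $\sim$ means that the ratio tends to $1$. Constants $C$ may change from line to line, but never depend on $T$ or on the environment.

\subsection{Definition and path counts}

For a path $X_0^T=(X_0,\dots,X_T)$, let $N_{uv}(T)$ be the number of steps from $u$ to $v$. Let $N_e(T):=N_{uv}(T)+N_{vu}(T)$ for $e=\{u,v\}$, and let $N_v(T):=\sum_uN_{vu}(T)$ be the number of departures from $v$. The \emph{count vector} $N=N(T)$ lists all the $N_e$ and $N_v$. If $X_0=v_0$, then
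\begin{equation}\label{eq:degree}
2N_v=\sum_{e\ni v}N_e+\1(v=v_0)-\1(v=X_T).
\end{equation}
The ERRW starts at $v_0$, and at time $t$ crosses an edge $e\ni X_t$ chosen with probability proportional to $a_e+N_e(t)$. Its law is denoted by $\Perrw^{v_0,A}$.

\subsection{The random environment}

For a finite nonempty set $F$, let $\Delta_F$ be the open probability simplex on $F$. Let $\omega_F(d\xi):=d\xi/\prod_{e\in F}\xi_e$, where $d\xi$ is Lebesgue measure in all coordinates but one (a unit mass if $|F|=1$). For any $e_0\in F$, this is Lebesgue measure in the coordinates $\log(\xi_e/\xi_{e_0})$, $e\ne e_0$. Under the substitution $y=\lambda\xi$ with $\lambda>0$,
\begin{equation}\label{eq:polar}
\prod_{e\in F}\frac{dy_e}{y_e}=\frac{d\lambda}{\lambda}\,\omega_F(d\xi).
\end{equation}

For $x\in\Delta_E$, let $\Psrw^{u,x}$ be the law of the Markov chain started at $u$ that leaves $v$ along $e\ni v$ with probability $x_e/x_v$. We call it the quenched law, and write $x_{\min}:=\min_ex_e$. Let $\tau_G(x)$ be the sum of $\prod_{e\in\mathsf t}x_e$ over the spanning trees $\mathsf t$ of $G$, and define
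\[
f(x):=\prod_{e\in E}x_e^{a_e}\prod_{v\in V}x_v^{-b_v}\sqrt{\tau_G(x)}.
\]
This function is homogeneous of degree $0$ on $(0,\infty)^E$.

\begin{theorem}[Magic formula \cite{KR00,MOR08,STZ17}]\label{thm:magic}
We have $\Perrw^{v_0,A}=\int\Psrw^{v_0,x}\,\mu_{v_0,A}(dx)$, where $\mu_{v_0,A}$ is the probability measure $Z_{v_0,A}^{-1}f(x)\,\omega_E(dx)$ and
\begin{equation}\label{eq:Z}
Z_{v_0,A}=\frac{\pi^{(n-1)/2}}{2^{1-n+\sum_ea_e}}\cdot\frac{\prod_e\Gamma(a_e)}{\prod_v\Gamma(b_v)}.
\end{equation}
\end{theorem}

\subsection{Conjugacy and the posterior-gap identity}

Let $\Psi=(\log\Gamma)'$ and $\Lambda(p,p'):=\log\Gamma(p')-\log\Gamma(p)-(p'-p)\Psi(p)$. We write $A+N$ for $(a_e+N_e)_{e\in E}$. Whenever $\Gap_T$ is discussed, we take
\[
A:=A^{(0)},\qquad \delta:=A^{(1)}-A^{(0)}.
\]

\begin{proposition}[{\cite{DR06}; \cite[Theorems 5.1 and 6.2]{DA26}}]\label{prop:gap}
A path from $v_0$ with count vector $N$ and endpoint $u$ has probability $Z_{u,A+N}/Z_{v_0,A}$. Given this path, the environment has law $\mu_{u,A+N}$. The KL divergence between the posteriors under $A^{(0)}$ and $A^{(1)}$ is
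\begin{equation}\label{eq:RKL}
R_{\mathrm{KL}}(N):=\sum_{e}\Lambda(a_e+N_e,\,a_e+N_e+\delta_e)-\sum_v\Lambda\bigl(b_v+N_v,\,b_v+N_v+\tfrac12\delta_v\bigr),
\end{equation}
and $\Gap_T=\Eerrw^{v_0,A}[R_{\mathrm{KL}}(N(T))]$.
\end{proposition}

\begin{proof}
The quenched probability of the path is $\prod_ex_e^{N_e}\prod_vx_v^{-N_v}$. Multiplying $f$ by it replaces $(a_e,b_v)$ with $(a_e+N_e,b_v+N_v)$, and by \eqref{eq:degree} these are the parameters of $\mu_{u,A+N}$. This proves the first two claims. Since $\log f$ is affine in $A$, the KL divergence between mixing measures with the same root is the Bregman divergence of $\log Z$. By \eqref{eq:Z}, this gives \eqref{eq:RKL}. For the last claim, apply the chain rule in both orders to the joint law of the environment and the path.
\end{proof}

\section{Traps}
\label{sec:traps}

Fix a nonzero vector $\delta\in\mathbb R^E$, with support $S:=\{e:\delta_e\neq0\}$.

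\subsection{The exponents $\alpha$ and $k$}

For $H\subseteq E$, let $V(H)$ be the set of endpoints of its edges, and let $\kappa(H)$ be the number of components of $(V(H),H)$. We call $H$ connected if $\kappa(H)=1$. Its \emph{cost} is
\begin{align}
c(H)&:=\frac12\sum_{e\notin H}a_e\,|e\cap V(H)|+\frac{\kappa(H)-\1(v_0\in V(H))}2\label{eq:cost}\\
&\phantom{:}=\sum_{v\in V(H)}b_v-\sum_{e\in H}a_e-\frac{|V(H)|-\kappa(H)}2.\label{eq:cost2}
\end{align}
The two lines agree because $\sum_{v\in V(H)}a_v=\sum_{e\in E}a_e|e\cap V(H)|$. Note that $c(\varnothing)=c(E)=0$.

\begin{definition}[Traps and chains]
A \emph{trap} is a connected set $H\subseteq E$ with $S\not\subseteq H$. Traps exist because $m\ge2$. Let $\alpha$ be the least cost of a trap, and call a trap \emph{optimal} if its cost is $\alpha$. Let $k\ge1$ be the largest length of a chain $K_1\subsetneq\dots\subsetneq K_k$ of optimal traps, and let $\mathcal C$ be the set of such chains of length $k$. Put
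\[
\rate_T(A,S):=\begin{cases}
T^{-1},&\alpha>1,\\
T^{-1}(\log T)^k,&\alpha=1,\\
T^{-\alpha}(\log T)^{k-1},&\alpha<1.
\end{cases}
\]
\end{definition}

\begin{lemma}[Lower bounds on the cost]\label{lem:cost}
Let $\varnothing\ne H\subsetneq E$. Then $c(H)\ge\frac12\min_ea_e$, and $c(H)\ge\min_ea_e$ if $G$ has no bridge. If $H$ is disconnected, then $c(H)>\alpha$.
\end{lemma}

\begin{proof}
The second term of \eqref{eq:cost} is nonnegative. If $V(H)=V$, each edge outside $H$ is counted twice in the sum. Otherwise at least one edge joins $V(H)$ to its complement, and at least two do if $G$ has no bridge. This proves the first claim.

By \eqref{eq:cost2}, the cost is additive over components. At most one component contains $S$. So a disconnected $H$ has a component that is a trap, and another component of positive cost.
\end{proof}

The exponent can be found with fewer than $m^2$ minimum-cut computations. Form a network with node set $V\sqcup E$ by linking each $e$ to each of its two endpoints with capacity $a_e$. For distinct edges $h,e$, let $\mathrm{cut}(h,e)$ be the least capacity of a cut that separates $h$ and its two endpoints from $e$.

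\begin{proposition}[Minimum-cut formula]\label{prop:cut}
We have
\[
\alpha=\tfrac12\min\bigl\{\mathrm{cut}(h,e)+\1(v_0\notin h):\ e\in S,\ h\in E\setminus\{e\}\bigr\}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:cut}.
\end{proof}

\subsection{Contracting a trap}
\label{sec:contract}

Three objects enter the leading constants.

\paragraph{Contracted densities.}
Let $K\subsetneq K'$, with $K'$ connected and $K$ connected or empty. The multigraph $K'/K$ is obtained from $(V(K'),K')$ by deleting the edges of $K$ and merging $V(K)$ into one vertex $\star$. Nothing is merged if $K=\varnothing$. For $y\in(0,\infty)^{K'\setminus K}$, set
\[
f_{K,K'}(y):=\prod_{e\in K'\setminus K}y_e^{a_e}\prod_{v\in V(K')\setminus V(K)}y_v^{-b_v}\sqrt{\tau_{K'/K}(y)}.
\]
The $b_v$ are still those of $G$, and $\tau=1$ for a multigraph with one vertex. By \eqref{eq:cost2}, $f_{K,K'}$ is homogeneous of degree $c(K)-c(K')$. For $\mathbf K=(K_1,\dots,K_k)\in\mathcal C$, with $K_0:=\varnothing$, define
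\[
B(\mathbf K):=\frac1{Z_{v_0,A}}\prod_{i=1}^k\int f_{K_{i-1},K_i}\,d\omega_{K_i\setminus K_{i-1}}.
\]

\paragraph{A quadratic form in $\delta$.}
For $K$ empty or a trap, and $y\in(0,\infty)^{E\setminus K}$, set
\[
Q_K(y):=\frac12\sum_{e\notin K}\frac{\delta_e^2}{y_e}-\frac14\sum_{v\notin V(K)}\frac{\delta_v^2}{y_v},\qquad Q:=Q_\varnothing.
\]

\paragraph{Excursions from a trap.}
For a trap $K$ and $y\in(0,\infty)^{E\setminus K}$, let $y_\star:=\sum_{e\notin K}|e\cap V(K)|\,y_e$. Run the walk on $E/K$ with conductances $y$, starting from the image of $v_0$. At $\star$ it picks $e$ with probability $|e\cap V(K)|\,y_e/y_\star$. For $j\ge0$, stop it at its $(j+1)$-st visit to $\star$, where a visit at time $0$ counts. Let $N^K(j)$ record its crossing counts for $e\notin K$ and its departure counts for $v\notin V(K)$, and set the coordinates indexed by $K$ and $V(K)$ to $\infty$. Finally, let $M$ be an independent Poisson variable of mean $y_\star/2$. We write $\E^y$ for expectation over the walk and $M$.

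\medskip
The two sums in $Q_K$ have opposite signs, but they do not cancel.

\begin{lemma}[Positivity]\label{lem:Q}
If $K$ is a trap, then $Q_K>0$ everywhere. Also $Q\ge0$, and $Q$ has at most one zero in $\Delta_E$.
\end{lemma}

\begin{proof}
Expanding the squares shows that
\[
4Q_K(y)=\sum_{e\notin K}|e\cap V(K)|\frac{\delta_e^2}{y_e}+\sum_{v\notin V(K)}\sum_{e\ni v}y_e\Bigl(\frac{\delta_e}{y_e}-\frac{\delta_v}{y_v}\Bigr)^2.
\]
Suppose this vanishes. Then $\delta_e/y_e$ is zero on the edges outside $K$ that touch $V(K)$, and it takes a single value on the edges at each vertex outside $V(K)$. If $K\ne\varnothing$, connectedness of $G$ forces $\delta=0$ off $K$, which is impossible for a trap. If $K=\varnothing$, it forces $y$ to be proportional to $\delta$.
\end{proof}

\section{Exact Asymptotics of the KL Gap}
\label{sec:main}

\subsection{The main theorem}

In \eqref{eq:RKL}, a term whose count is infinite is read as $0$.

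\begin{theorem}[Exact decay of the trajectory-level KL gap]\label{thm:main}
Let $A^{(0)}\ne A^{(1)}$ lie in $(0,\infty)^E$. Define $\alpha$, $k$ and $\mathcal C$ from $A=A^{(0)}$ and $\delta=A^{(1)}-A^{(0)}$, and let $R=R_{\mathrm{KL}}$. Then
\[
\lim_{T\to\infty}\frac{\Gap_T}{\rate_T(A,S)}=C_R\in(0,\infty),
\]
where the constant is given as follows.
\begin{enumerate}
\item[(i)] If $\alpha>1$, then
\[
C_R=\int Q\,d\mu_{v_0,A}.
\]
\item[(ii)] If $\alpha=1$, then
\[
C_R=\frac1{k!}\sum_{\mathbf K\in\mathcal C}B(\mathbf K)\int f_{K_k,E}\,Q_{K_k}\,d\omega_{E\setminus K_k}.
\]
\item[(iii)] If $\alpha<1$, then
\[
C_R=\frac1{(k-1)!}\sum_{\mathbf K\in\mathcal C}B(\mathbf K)\int_{(0,\infty)^{E\setminus K_k}}f_{K_k,E}(y)\,\E^y\bigl[R(N^{K_k}(M))\bigr]\prod_{e\notin K_k}\frac{dy_e}{y_e}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:general}. The order of decay depends on $A^{(1)}$ only through the set $S$. Since $k\le m-1$, Lemma~\ref{lem:cost} gives the following at once.

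\begin{corollary}[Bounds in terms of the smallest weight]\label{cor:threshold}
Let $a_*:=\min_ea_e^{(0)}$. We always have $\liminf_TT\,\Gap_T>0$. If $a_*>2$, or if $a_*>1$ and $G$ has no bridge, then $T\,\Gap_T$ has a finite limit. If $a_*\le2$, then $\Gap_T=O(T^{-a_*/2}(\log T)^{m-1})$.
\end{corollary}

\subsection{The star and other examples}

In this subsection $A^{(0)}\equiv a$ and $A^{(1)}\equiv a+d$ with $d\ne0$. Thus $S=E$, and every connected proper subset of $E$ is a trap.

\begin{corollary}[Gap on the star]\label{cor:star}
On the star with $m\ge2$ leaves, started at its center, $\alpha=a/2$ and
\[
\Gap_T\sim\begin{cases}
\dfrac{m(m-1)d^2}{2(a-2)}\,\dfrac1T,&a>2,\\[10pt]
\dfrac{m(m-1)d^2}{4}\,\dfrac{\log T}T,&a=2,\\[10pt]
\displaystyle\Bigl(\frac2T\Bigr)^{\alpha}\frac{m\,\Gamma(m\alpha)}{\Gamma(\alpha)\Gamma((m-1)\alpha)}\sum_{j\ge0}\frac{\Gamma(\alpha+j)}{j!}\,\Lambda\bigl(\alpha+j,\alpha+j+\tfrac d2\bigr),&a<2.
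\end{cases}
\]
\end{corollary}

\begin{proof}
A trap $H$ costs $\frac a2|E\setminus H|$. So $\alpha=a/2$, $k=1$, and the optimal traps are the $m$ sets $K=E\setminus\{e\}$. On the simplex, $f(x)=\prod_ex_e^{\alpha}$, so the environment is Dirichlet$(\alpha,\dots,\alpha)$. Also $Q(x)=\frac{d^2}4(\sum_ex_e^{-1}-m^2)$. For $\alpha>1$ the mean of $x_e^{-1}$ is $(m\alpha-1)/(\alpha-1)$, which gives the first case.

For $K=E\setminus\{e\}$, the Dirichlet integral gives
\[
B(K)=\frac{\Gamma(m\alpha)}{\Gamma(\alpha)\Gamma((m-1)\alpha)}.
\]
Moreover $f_{K,E}(y)=y^\alpha$ and $Q_K(1)=d^2/4$. This gives the second case.

Finally, $N^K(j)$ has $2j$ crossings of $e$ and $j$ departures from its leaf. The duplication formula yields $\Lambda(2p,2p')=\Lambda(p,p')+\Lambda(p+\frac12,p'+\frac12)$, so $R_{\mathrm{KL}}(N^K(j))=\Lambda(\alpha+j,\alpha+j+\frac d2)$. The third case now follows from
\[
\int_0^\infty y^{\alpha-1}\ee^{-y/2}\frac{(y/2)^j}{j!}\,dy=2^\alpha\frac{\Gamma(\alpha+j)}{j!}.\qedhere
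\]
\end{proof}

\begin{remark}
Corollary~\ref{cor:star} disagrees with \cite[Theorem~6.4 and Corollary~6.5]{DA26}, which place the transition at $a=1$. For instance, with weights $3/2$ and $2$ the gap has order $T^{-3/4}$, not $O(1/T)$. The proof in Appendix~C of that paper uses a P\'olya urn with parameter $a$. Each excursion adds $2$ to an edge, so the correct parameter is $a/2$, as in Appendix~A of the same paper. The general-graph bounds of~\cite{DA26} do not rely on this computation.
\end{remark}

Other graphs show higher powers of the logarithm.
\begin{center}
\begin{tabular}{l|l|c|c}
Graph with $m$ edges & Optimal traps & $\alpha$ & $k$\\\hline
Path, started at an end & proper initial segments & $a/2$ & $m-1$\\
Cycle & proper arcs containing $v_0$ & $a$ & $m-1$\\
$3$-edge-connected graph & complements of single edges & $a$ & $1$
\end{tabular}
\end{center}
Each row follows from \eqref{eq:cost}. On the path, a segment that avoids $v_0$ costs at least $(a+1)/2$. On the cycle, a proper arc costs $a$ if it contains $v_0$ and $a+\frac12$ otherwise. In the last row, a trap that misses a vertex costs at least $3a/2$, and a spanning trap $H$ costs $a|E\setminus H|$.

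For example, on the cycle with $a=1$ the gap has order $T^{-1}(\log T)^{m-1}$. The star and the cycle show that both thresholds in Corollary~\ref{cor:threshold} are optimal.

\subsection{The general graph case}
\label{sec:general}

Only a few properties of $R_{\mathrm{KL}}$ are needed, and we isolate them for use in Section~\ref{sec:renyi}. Let $\mathcal N$ be the closure, in the compact space $\{0,1,\dots,\infty\}^{E\sqcup V}$, of the set of count vectors of paths from $v_0$. For $N\in\mathcal N$, put
\[
\nu(N):=1+\min_{e\in S}N_e,\qquad
q(N):=\frac12\sum_e\frac{\delta_e^2}{1+N_e}-\frac18\sum_v\frac{\delta_v^2}{1+N_v}.
\]
If $\delta_v\ne0$, then $v$ is an endpoint of an edge of $S$. Hence \eqref{eq:degree} gives
\begin{equation}\label{eq:vertexcount}
1+N_v\ge\nu(N)/2\qquad\text{whenever }\delta_v\ne0.
\end{equation}

\begin{definition}[Admissible functionals]
A function $R:\mathcal N\to[0,\infty)$ is \emph{admissible} for $\delta$ if it is continuous and $|R-q|\le C\nu^{-2}$.
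\end{definition}

By \eqref{eq:vertexcount}, an admissible function satisfies $R\le C/\nu$.

The function $R_{\mathrm{KL}}$ is admissible. Indeed, Taylor's formula and the expansion $\Psi'(t)=t^{-1}+O(t^{-2})$ give, for fixed $p>0$ and $p+d>0$,
\[
\Lambda(p+j,p+j+d)=d^2\int_0^1(1-t)\Psi'(p+j+td)\,dt=\frac{d^2}{2(1+j)}+O\Bigl(\frac{d^2}{(1+j)^2}\Bigr).
\]
With \eqref{eq:vertexcount}, this proves continuity and the error bound. On count vectors $R_{\mathrm{KL}}$ is a KL divergence, so it is nonnegative on $\mathcal N$. By Proposition~\ref{prop:gap}, Theorem~\ref{thm:main} is therefore a special case of the next statement.

\begin{theorem}[Admissible functionals of the counts]\label{thm:general}
Let $A\in(0,\infty)^E$ and $\delta\in\mathbb R^E\setminus\{0\}$, and let $R$ be admissible for $\delta$. Then the constant $C_R$ defined by (i)--(iii) of Theorem~\ref{thm:main} lies in $(0,\infty)$, and
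\[
\Eerrw^{v_0,A}[R(N(T))]\sim C_R\,\rate_T(A,S).
\]
\end{theorem}

Fix such an $R$, and let $g_T(x):=\Esrw^{v_0,x}[R(N(T))]$. By Theorem~\ref{thm:magic},
\begin{equation}\label{eq:annealed}
\Eerrw^{v_0,A}[R(N(T))]=Z_{v_0,A}^{-1}\int g_Tf\,d\omega_E.
\end{equation}
The proof has four steps. We describe $f$ near the boundary of the simplex, bound $g_T$, find the limits of $g_T$, and then integrate.

\paragraph{Step 1: the environment near the boundary.}

For an ordering $\sigma=(e_1,\dots,e_m)$ of $E$, define
\[
\Delta_\sigma:=\{x\in\Delta_E:x_{e_1}\ge\dots\ge x_{e_m}\},\qquad H_j:=\{e_1,\dots,e_j\},\qquad s_j:=\log\frac{x_{e_j}}{x_{e_{j+1}}}.
\]
The sectors $\Delta_\sigma$ partition $\Delta_E$ up to null sets. The coordinates $s=(s_1,\dots,s_{m-1})$ identify $\Delta_\sigma$ with $[0,\infty)^{m-1}$, and $\omega_E$ with Lebesgue measure $ds$.

\begin{lemma}[Sector bound and factorization]\label{lem:sector}
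\leavevmode
\begin{enumerate}
\item[(a)] On $\Delta_\sigma$ we have $f(x)\le C\exp\bigl(-\sum_{j<m}c(H_j)s_j\bigr)$.
\item[(b)] Let $\varnothing=K_0\subsetneq K_1\subsetneq\dots\subsetneq K_{\ell+1}=E$, with $K_1,\dots,K_\ell$ connected, and put $F_i:=K_i\setminus K_{i-1}$. Suppose that $x|_{F_i}=\lambda_i\xi^i$, where each $\xi^i\in\Delta_{F_i}$ is fixed and $\lambda_{i+1}/\lambda_i\to0$ for $i\le\ell$. Then
\[
f(x)\sim\prod_{i=1}^{\ell+1}\lambda_i^{c(K_{i-1})-c(K_i)}f_{K_{i-1},K_i}(\xi^i).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $f(x)=f(w)$ for $w=x/x_{e_m}$, and $\log w_e=\sum_{j<m}s_j\1(e\in H_j)$. Keeping only the largest edge at $v$ gives $\log w_v\ge\sum_{j<m}s_j\1(v\in V(H_j))$. A spanning tree $\mathsf t$ has weight $\exp(\sum_{j<m}s_j|\mathsf t\cap H_j|)$, and $|\mathsf t\cap H_j|\le|V(H_j)|-\kappa(H_j)$ because $\mathsf t\cap H_j$ is a forest. Now apply \eqref{eq:cost2}.

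(b) If $v\in V(K_i)\setminus V(K_{i-1})$, then $x_v\sim\lambda_i\xi^i_v$. The weight of a spanning tree $\mathsf t$ is a fixed positive multiple of
\[
\lambda_{\ell+1}^{n-1}\prod_{i\le\ell}(\lambda_i/\lambda_{i+1})^{|\mathsf t\cap K_i|}.
\]
We always have $|\mathsf t\cap K_i|\le|V(K_i)|-1$. Equality holds for all $i$ exactly when $\mathsf t$ is a union of spanning trees of the multigraphs $K_i/K_{i-1}$, and every such union is a spanning tree of $G$. All other trees have smaller order. Hence $\tau_G(x)\sim\prod_i\tau_{K_i/K_{i-1}}(\lambda_i\xi^i)$, and so $f(x)\sim\prod_if_{K_{i-1},K_i}(\lambda_i\xi^i)$. The claim follows by homogeneity.
\end{proof}

\paragraph{Step 2: quenched inverse local times.}

For an ordering $\sigma$, define
\[
I:=\{j<m:\ H_j\text{ is disconnected or is a trap}\}.
\]
The next lemma shows that only the ratios indexed by $I$ can delay the crossing of an edge of $S$. Let $\zeta_e:=\min\{t\ge1:\{X_{t-1},X_t\}=e\}$ and $\theta_e(x):=\max_u\Esrw^{u,x}[\zeta_e]$.

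\begin{lemma}[Crossing times and inverse moments]\label{lem:crossing}
For all $x\in\Delta_E$, $e\in E$ and $T\ge1$, the following hold.
\begin{enumerate}
\item[(a)] $\theta_e(x)\le2m/x_{\min}$.
\item[(b)] If $e\in S$ and $x\in\Delta_\sigma$, then $\theta_e(x)\le nm^2\exp(\sum_{j\in I}s_j)$.
\item[(c)] $\Esrw^{v_0,x}[(1+N_e(T))^{-2}]^{1/2}\le C\theta_e(x)/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace $e$ by two edges of conductance $x_e$ that join its endpoints to a new vertex $\dagger$. This changes no $x_v$, and turns $\zeta_e$ into the hitting time of $\dagger$. The expected number of visits to $v$ before that time is largest when the walk starts at $v$. It then equals $x_v$ times the effective resistance between $v$ and $\dagger$, and this resistance is at most that of any single path; see \cite[Chapter~9]{LPW17}. So if, for each $v$, $\gamma_v$ is a path in $G$ from $v$ with distinct edges and last edge $e$, then
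\begin{equation}\label{eq:resistance}
\theta_e(x)\le\sum_{v\in V}x_v\sum_{h\in\gamma_v}\frac1{x_h}.
\end{equation}
Since $\sum_vx_v=2$, this proves (a).

For (b), fix $v$, and let $p$ be the least index with $v\in V(H_p)$. Then $x_v\le m\,x_{e_p}$. Let $p'$ be the least index in $\{p,\dots,m\}\setminus I$. The set $H_{p'}$ is connected, contains $S$, and touches $v$, so we may choose $\gamma_v$ inside it. The term of $v$ in \eqref{eq:resistance} is then at most
\[
m^2x_{e_p}/x_{e_{p'}}=m^2\exp(s_p+\dots+s_{p'-1}).
\]
All the indices $p,\dots,p'-1$ lie in $I$, which proves (b).

For (c), let $L:=\lceil2\theta_e\rceil\le3\theta_e$. Markov's inequality and the Markov property give $\Psrw^{u,x}(\zeta_e>jL)\le2^{-j}$ for all $u$ and $j$. So from any start, the $L^3$ norm of $\zeta_e$ is at most $C_0\theta_e$, with $C_0$ an absolute constant. By the strong Markov property and Minkowski's inequality, the time of the $j$-th crossing of $e$ has $L^3$ norm at most $C_0j\theta_e$. Therefore
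\[
\Psrw^{v_0,x}(1+N_e(T)\le j)\le(C_0j\theta_e/T)^3
\]
for integers $j\ge1$, and hence for all real $j>0$. Thus $Y:=T/(\theta_e(1+N_e(T)))$ satisfies $\P(Y\ge t)\le(C_0/t)^3$ for $t>0$. This bounds $\E[Y^2]$ by an absolute constant.
\end{proof}

Since $R\le C/\nu$ and $1/\nu\le\min\{1,\sum_{e\in S}(1+N_e)^{-1}\}$, the lemma gives
\begin{gather}
g_T(x)\le C\min\Bigl\{1,\ T^{-1}\exp\Bigl(\sum_{j\in I}s_j\Bigr)\Bigr\}\qquad\text{on }\Delta_\sigma,\label{eq:gbound}\\
\Esrw^{v_0,x}\bigl[(Tx_{\min}R(N(T)))^2\bigr]\le C.\label{eq:UI}
\end{gather}

\paragraph{Step 3: two quenched limits.}

We now let the environment $x\in\Delta_E$ depend on $T$. In the first regime every edge is crossed many times.

\begin{lemma}[Law of large numbers]\label{lem:lln}
Suppose that $Tx_{\min}\to\infty$. Then, from any starting vertex and for every edge $e=\{u,v\}$,
\begin{equation}\label{eq:lln}
\frac{N_{uv}(T)}{Tx_e/2}\longrightarrow1\quad\text{in probability}.
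\end{equation}
This also holds on a graph with one edge. Moreover, $x_{\min}\bigl(Tg_T(x)-Q(x)\bigr)\to0$.
\end{lemma}

\begin{proof}
With one edge, \eqref{eq:lln} is obvious. In general, the steps from $u$ to $v$ occur at the times of a delayed renewal process. Its spacing $\chi$ is distributed as the time of the first such step for the walk started at $v$. The directed edge $(u,v)$ has stationary mass $x_e/2$, so $\E\chi=2/x_e$.

The walk visits $v$ by time $\zeta_e$. So by Lemma~\ref{lem:crossing}(a), from any start the mean waiting time for a step from $u$ to $v$ is at most $\theta:=(2m+2)/x_{\min}=o(T)$. By the Markov property,
\[
\E\chi^2\le2\sum_{t\ge0}\E(\chi-t)_+\le2\theta\sum_{t\ge0}\P(\chi>t)=2\theta\,\E\chi.
\]
Fix $t>0$. The time of the $\lceil tTx_e/2\rceil$-th renewal is a delay of mean $o(T)$, plus an i.i.d.\ sum with mean $tT+o(T)$ and variance $O(\theta T)=o(T^2)$. After division by $T$, it tends to $t$ in probability. Taking $t=1\pm\varepsilon$ proves \eqref{eq:lln}.

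Consequently $(1+N_e)/(Tx_e)\to1$ and $(1+N_v)/(Tx_v/2)\to1$ in probability. The ratios $x_{\min}/x_e$ and $x_{\min}/x_v$ are at most $1$, and $Tx_{\min}\nu^{-2}\to0$ in probability. By admissibility, $x_{\min}(TR(N(T))-Q(x))\to0$ in probability. This variable is bounded in $L^2$ by \eqref{eq:UI}, so its mean tends to $0$.
\end{proof}

In the second regime the walk leaves a trap only a bounded number of times.

\begin{lemma}[Poisson limit]\label{lem:poisson}
Let $K$ be a trap. Suppose that $Tx_e\to\infty$ for $e\in K$, and that $Tx_e\to y_e\in(0,\infty)$ for $e\notin K$. Then, under $\Psrw^{v_0,x}$, the vector $N(T)$ converges in law to $N^K(M)$. Moreover,
\[
g_T(x)\longrightarrow\E^y[R(N^K(M))]>0.
\]
\end{lemma}

\begin{proof}
The convergence in law is proved in Appendix~\ref{app:poisson}. Since $\mathcal N$ is compact and $R$ is continuous, the limit lies in $\mathcal N$ and the expectations converge.

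Every value of $M$ has positive probability, so $N^K(j)\in\mathcal N$ almost surely for every $j$. By the ergodic theorem for the walk on $E/K$, almost surely
\[
N_e^K(j)/j\to2y_e/y_\star\quad(e\notin K),\qquad N_v^K(j)/j\to y_v/y_\star\quad(v\notin V(K)).
\]
Admissibility then gives $jR(N^K(j))\to y_\star Q_K(y)/2$, which is positive by Lemma~\ref{lem:Q}. So $\E^y[R(N^K(j))]>0$ for some $j$. Since $R\ge0$, it follows that $\E^y[R(N^K(M))]>0$.
\end{proof}

\paragraph{Step 4: integration over the environment.}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix an ordering $\sigma$, and let $\mathcal I_\sigma(T):=\int_{\Delta_\sigma}g_Tf\,d\omega_E$. Define
\[
J:=\{j:H_j\text{ is an optimal trap}\}\subseteq I,\qquad \ell:=|J|\le k,\qquad r:=\sum_{j\in J}s_j,\qquad s':=(s_j)_{j\notin J}.
\]
By Lemma~\ref{lem:cost}, $c(H_j)>0$ for all $j<m$, and $c(H_j)>\alpha$ for $j\in I\setminus J$. If $\alpha\ge1$, let $\beta:=1$. If $\alpha<1$, choose $\beta\in(\alpha,1)$ smaller than $c(H_j)$ for all $j\in I\setminus J$. In either case the function
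\[
\Theta(s'):=\exp\Bigl(-\sum_{j\notin J}\bigl(c(H_j)-\beta\1(j\in I)\bigr)s_j\Bigr)
\]
is integrable. Lemma~\ref{lem:sector}(a), the bound \eqref{eq:gbound} and the inequality $\min\{1,t\}\le\min\{1,t^\beta\}$ give
\begin{equation}\label{eq:majorant}
g_Tf\le C\min\{1,(\ee^r/T)^\beta\}\,\ee^{-\alpha r}\,\Theta(s')\qquad\text{on }\Delta_\sigma.
\end{equation}

\smallskip
\noindent\emph{The case $\alpha>1$.}
By \eqref{eq:majorant}, $Tg_Tf\le C\ee^{-(\alpha-1)r}\Theta(s')$, which is integrable. For fixed $x$, Lemma~\ref{lem:lln} gives $Tg_T(x)\to Q(x)$. Dominated convergence in each sector proves (i) with a finite constant. The constant is positive by Lemma~\ref{lem:Q}, since $m\ge2$.

\smallskip
\noindent\emph{Block coordinates for $\alpha\le1$.}
If $\ell=0$, then \eqref{eq:majorant} gives $\mathcal I_\sigma(T)=O(T^{-\beta})=o(\rate_T(A,S))$. So assume $\ell\ge1$. Let $K_1\subsetneq\dots\subsetneq K_\ell$ be the sets $H_j$ with $j\in J$, and let $K_0=\varnothing$ and $K_{\ell+1}=E$. Write $x|_{F_i}=\lambda_i\xi^i$ as in Lemma~\ref{lem:sector}(b).

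The entries of $s'$ are the logarithms of the consecutive ratios within the blocks $F_i$. Thus $s'$ parametrizes those tuples $(\xi^1,\dots,\xi^{\ell+1})$ in which each block is ordered according to $\sigma$, and
\begin{equation}\label{eq:blocks}
ds'=\prod_{i=1}^{\ell+1}\omega_{F_i}(d\xi^i).
\end{equation}
If $K_i=H_j$, then $\lambda_{i+1}/\lambda_i=\ee^{-s_j}\min\xi^i/\max\xi^{i+1}$. Abbreviate
\[
K:=K_\ell,\quad\lambda:=\lambda_{\ell+1},\quad\xi:=\xi^{\ell+1},\quad
\phi:=\prod_{i\le\ell}\frac{\min\xi^i}{\max\xi^{i+1}},\quad\Pi:=\prod_{i\le\ell}f_{K_{i-1},K_i}(\xi^i).
\]
The last three depend only on $s'$.

Now hold $s'$ fixed and let $s_j\to\infty$ for every $j\in J$. Then all ratios $\lambda_{i+1}/\lambda_i$ tend to $0$, and $\lambda_1\to1$. Since $c(K_i)=\alpha$ for $1\le i\le\ell$, Lemma~\ref{lem:sector}(b) and the definition of $Q$ give
\begin{equation}\label{eq:limits}
\lambda\sim\phi\,\ee^{-r},\qquad x_{\min}=\lambda\min\xi,\qquad f(x)\sim\Pi\,\lambda^\alpha f_{K,E}(\xi),\qquad\lambda Q(x)\to Q_K(\xi).
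\end{equation}

\smallskip
\noindent\emph{The case $\alpha=1$.}
Substitute $s_j=z_j\log T$ for $j\in J$, and write $|z|=\sum_jz_j$. Then
\[
\frac{T\,\mathcal I_\sigma(T)}{(\log T)^\ell}=\int\!\!\int_{(0,\infty)^J}Tg_Tf\,dz\,ds'.
\]
By \eqref{eq:majorant}, the integrand is at most $C\min\{1,T^{1-|z|}\}\Theta(s')$. It therefore tends to $0$ when $|z|>1$. For $T\ge3$ it is dominated by the integrable function $C\min\{1,\ee^{1-|z|}\}\Theta(s')$.

When $|z|<1$, \eqref{eq:limits} shows that $Tx_{\min}\to\infty$. Lemma~\ref{lem:lln} then gives $\lambda Tg_T(x)\to Q_K(\xi)$, so the integrand tends to $\Pi f_{K,E}(\xi)Q_K(\xi)$. The region $\{|z|<1\}$ has volume $1/\ell!$. Hence
\begin{equation}\label{eq:critical}
\frac{T\,\mathcal I_\sigma(T)}{(\log T)^\ell}\longrightarrow\frac1{\ell!}\int\Pi\,f_{K,E}(\xi)\,Q_K(\xi)\,ds'.
\end{equation}
The limit is finite by domination, and positive by Lemma~\ref{lem:Q}.

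\smallskip
\noindent\emph{The case $\alpha<1$.}
Substitute $s_j=rz_j$ for $j\in J$, with $z\in\Delta_J$ and $r=\log T+\rho$. Then $\prod_{j\in J}ds_j=r^{\ell-1}d\rho\,dz$, and $dz$ has total mass $1/(\ell-1)!$. We obtain
\[
\frac{T^\alpha\,\mathcal I_\sigma(T)}{(\log T)^{\ell-1}}=\iiint T^\alpha g_Tf\,\Bigl(1+\frac\rho{\log T}\Bigr)^{\ell-1}\1(\rho>-\log T)\,d\rho\,dz\,ds'.
\]
For $T\ge3$, \eqref{eq:majorant} bounds the integrand by
\[
C\min\{1,\ee^{\beta\rho}\}\,\ee^{-\alpha\rho}(1+|\rho|)^{\ell-1}\Theta(s'),
\]
which is integrable because $0<\alpha<\beta$.

Fix $(\rho,z,s')$, and put $y:=\phi\,\ee^{-\rho}\xi$. By \eqref{eq:limits}, $Tx_e\to y_e$ for $e\notin K$. For $e\in K$ we have $Tx_e\to\infty$, because $\lambda_i/\lambda\to\infty$ for $i\le\ell$. Since $f_{K,E}$ has degree $\alpha$, we also have $T^\alpha f(x)\to\Pi f_{K,E}(y)$. Lemma~\ref{lem:poisson} and dominated convergence give
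\begin{equation}\label{eq:subcritical}
\frac{T^\alpha\,\mathcal I_\sigma(T)}{(\log T)^{\ell-1}}\longrightarrow\frac1{(\ell-1)!}\int\!\!\int_{\mathbb R}\Pi\,f_{K,E}(y)\,\E^y[R(N^K(M))]\,d\rho\,ds',
\end{equation}
and this limit is finite and positive.

\smallskip
\noindent\emph{Summing over sectors.}
By \eqref{eq:critical} and \eqref{eq:subcritical}, the sectors with $\ell<k$ contribute $o(\rate_T(A,S))$ to \eqref{eq:annealed}. An ordering with $\ell=k$ amounts to a chain $\mathbf K\in\mathcal C$ together with an ordering of each of its $k+1$ blocks. Every such choice occurs, because the maximality of $k$ prevents any further $H_j$ from being an optimal trap.

Fix $\mathbf K$ and sum over the orderings of its blocks. By \eqref{eq:blocks}, the integrals over $s'$ add up to an integral over all of $\prod_i\Delta_{F_i}$. The variables $\xi^1,\dots,\xi^k$, together with the factor $Z_{v_0,A}^{-1}$, produce $B(\mathbf K)$. This proves (ii). For (iii), first hold $\xi^1,\dots,\xi^k$ fixed and change variables from $(\rho,\xi)$ to $y$. By \eqref{eq:polar} and the translation invariance of $d\rho$, the measure $d\rho\,\omega_{F_{k+1}}(d\xi)$ becomes $\prod_{e\notin K_k}dy_e/y_e$. Integrating over $\xi^1,\dots,\xi^k$ then gives (iii). In both cases $C_R$ is a nonempty finite sum of finite positive terms.
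\end{proof}

\begin{remark}[Inverse local times]
For every edge $e$ and every $\gamma>0$, the expectation $\Eerrw^{v_0,A}[(N_e(T)+\gamma)^{-1}]$ has exact order $\rate_T(A,\{e\})$. This sharpens \cite[Theorem~6.13]{DA26}. To see it, let $\delta$ be the indicator vector of $e$, so that $\nu=1+N_e$. The lower bound follows from Theorem~\ref{thm:main} and $R_{\mathrm{KL}}\le C/\nu$. For the upper bound, \eqref{eq:gbound} holds with $1/\nu$ in place of $R$, and therefore so do all the majorants in Step~4.
\end{remark}

\section{R\'enyi Divergence and Fisher Information}
\label{sec:renyi}

The Chernoff and Hoeffding exponents of a test are determined by the R\'enyi divergences
\[
\KL_\eta(P\|P'):=\frac1{\eta-1}\log\int(dP)^\eta(dP')^{1-\eta},
\]
and the Cram\'er--Rao bound is determined by the Fisher information. Let $\mathsf I_T(A)$ and $\mathsf I_\infty(A)$ be the Fisher information matrices, with respect to $A$, of the $T$-step trajectory and of the environment.

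\begin{theorem}[Other information gaps]\label{thm:renyi}
\leavevmode
\begin{enumerate}
\item[(i)] Let $A^{(0)}\ne A^{(1)}$, and let $S$ be the support of $\delta=A^{(1)}-A^{(0)}$. Let $\eta\in(0,\infty)\setminus\{1\}$ be such that $A_\eta:=\eta A^{(0)}+(1-\eta)A^{(1)}$ has positive entries, which is automatic for $\eta<1$. Then, for some $C\in(0,\infty)$,
\[
\KL_\eta(\mu_0\|\mu_1)-\KL_\eta(P_0^{(T)}\|P_1^{(T)})\sim C\,\rate_T(A_\eta,S).
\]
\item[(ii)] Let $A\in(0,\infty)^E$, and let $\delta\ne0$ have support $S$. Then, for some $C\in(0,\infty)$,
\[
\delta^\top\bigl(\mathsf I_\infty(A)-\mathsf I_T(A)\bigr)\delta\sim C\,\rate_T(A,S).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For a path with counts $N$ and endpoint $u$, let $\mathsf d(N)\ge0$ be the R\'enyi divergence between the two posteriors. Since $\log f$ is affine in the weights,
\[
\mathsf d(N)=\frac1{\eta-1}\log\frac{Z_{u,A_\eta+N}}{Z_{u,A^{(0)}+N}^{\eta}\,Z_{u,A^{(1)}+N}^{1-\eta}}.
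\]
By \eqref{eq:Z}, this is the expression \eqref{eq:RKL} with each $\Lambda(p,p+d)$ replaced by
\[
\frac{\log\Gamma(p+(1-\eta)d)-\eta\log\Gamma(p)-(1-\eta)\log\Gamma(p+d)}{\eta-1}=\frac{\eta d^2}{2p}+O\Bigl(\frac{d^2}{p^2}\Bigr)\qquad(p\to\infty).
\]
So $\mathsf d/\eta$ is admissible. Then so is
\[
R:=\frac{\ee^{(1-\eta)\mathsf d}-1}{\eta(1-\eta)},
\]
because it is continuous, nonnegative, and equal to $\mathsf d/\eta+O(\mathsf d^2)$.

By the path probabilities in Proposition~\ref{prop:gap}, the value of $(P_0^{(T)})^\eta(P_1^{(T)})^{1-\eta}$ at a path is its probability under $\Perrw^{v_0,A_\eta}$ multiplied by $\exp\{(1-\eta)(\mathsf d(N)-\mathsf d(0))\}$. Here $\mathsf d(0)=\KL_\eta(\mu_0\|\mu_1)$. Summing over paths shows that the difference in (i) equals
\[
\frac1{1-\eta}\log\Bigl(1+\eta(1-\eta)\,\Eerrw^{v_0,A_\eta}[R(N(T))]\Bigr).
\]
Theorem~\ref{thm:general}, applied with the weights $A_\eta$, gives the claim with $C=\eta C_R$.

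(ii) The mixing measures form an exponential family, so $\mathsf I_\infty(A)=\nabla_A^2\log Z_{v_0,A}$. The log-likelihood of a path is $\log Z_{u,A+N}-\log Z_{v_0,A}$, and $\mathsf I_T(A)$ is minus its expected Hessian. So the quantity in (ii) equals $2\,\Eerrw^{v_0,A}[R(N(T))]$, where
\[
R(N):=\tfrac12\delta^\top(\nabla_A^2\log Z_{u,A+N})\delta=\frac12\sum_e\delta_e^2\Psi'(a_e+N_e)-\frac18\sum_v\delta_v^2\Psi'(b_v+N_v).
\]
This is nonnegative because $\log Z$ is convex. It is admissible by \eqref{eq:vertexcount} and the expansion of $\Psi'$. Theorem~\ref{thm:general} applies.
\end{proof}

In (i) the traps are priced at the interpolated weights $A_\eta$. For a fixed pair of hypotheses, the order of decay can therefore change with $\eta$.

\section{Discussion and Open Problems}
\label{sec:discussion}

On a fixed finite graph, the leading term of the information lost by truncating an ERRW trajectory is now determined. When every trap costs more than $1$, the loss comes from typical environments and has order $1/T$. Otherwise it comes from the longest chains of cheapest traps.

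Our results are not uniform in the graph or the weights. It would be useful to know how large $T$ must be, as a function of $G$, before the leading term is accurate. When $k\ge2$ and $\alpha\le1$, shorter chains can contribute terms that are smaller only by a factor of $\log T$, so an expansion to all logarithmic orders would also be of interest.

We have considered only error exponents and Fisher information. The finite-sample questions on identity and closeness testing raised in~\cite{DA26} are not addressed here.

\appendix

\section{Proof of Proposition~\ref{prop:cut}}
\label{app:cut}

Let $H$ be a trap. Choose $e\in S\setminus H$, and choose $h\in H$, taking $h\ni v_0$ if $v_0\in V(H)$. The node set $V(H)\sqcup H$ contains $h$ and its endpoints but not $e$. Its boundary has capacity $\sum_{e'\notin H}a_{e'}|e'\cap V(H)|$. Hence $\mathrm{cut}(h,e)+\1(v_0\notin h)\le2c(H)$.

Conversely, fix $e\in S$ and $h\ne e$, and take a cut attaining $\mathrm{cut}(h,e)$. Let $U\subseteq V$ be the set of vertices on the side of $h$, and let $H'$ be the set of edges other than $e$ with both endpoints in $U$. Every $e'\notin H'$ contributes at least $a_{e'}|e'\cap U|$ to the capacity. For $e'=e$ this holds because the node $e$ is on the other side. Any other such edge has at most one endpoint in $U$, and if it has one, then one of its two links is cut.

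Let $H$ be the component of $H'$ that contains $h$. It is a trap, $V(H)\subseteq U$, and every edge outside $H$ that touches $V(H)$ lies outside $H'$. Therefore $2c(H)\le\mathrm{cut}(h,e)+\1(v_0\notin h)$. \qed

\section{Proof of the convergence in law in Lemma~\ref{lem:poisson}}
\label{app:poisson}

Let $U:=V(K)$. We split the trajectory into an initial segment, which ends at the first visit to $U$, followed by alternating sojourns and excursions. A \emph{sojourn} is a maximal, possibly empty, run of steps along edges of $K$. An \emph{excursion} starts with a step from $U$ along an edge outside $K$, and ends on the next arrival in $U$. Excursions are recorded as sequences of edges.

\smallskip
\noindent\emph{One sojourn.}
Start the walk at any $u\in U$. Let $\widehat X$ be the walk from $u$ on $(U,K)$ with conductances $x|_K$. Independently, attach to each $v\in U$ an i.i.d.\ sequence of marks. A mark at $v$ equals $e$ with probability $x_e/x_v$, for each $e\ni v$ outside $K$, and is blank otherwise. At its $j$-th visit to $v$, the walk reads the $j$-th mark there. It follows $\widehat X$ if the mark is blank, and otherwise leaves along the marked edge. This realizes the walk on $G$ up to and including its first step outside $K$.

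For $v\in U$ we have $Tx_v\to\infty$. Put $y_v:=\sum_{e\ni v,\,e\notin K}y_e$, so that $\sum_{v\in U}y_v=y_\star$. Vertices with $y_v=0$ have only blank marks and can be ignored. For the others, the index $L_v$ of the first nonblank mark is geometric, with success probability $(1+o(1))y_v/(Tx_v)\to0$. So the variables $2L_v/(Tx_v)$ converge to independent exponentials of rates $y_v/2$. The value of the first nonblank mark at $v$ is independent of these indices, and equals $e$ with probability tending to $y_e/y_v$.

We have $\sum_{e\in K}x_e\to1$, and $\sum_{e\ni v,\,e\in K}x_e\sim x_v$ for $v\in U$. Apply \eqref{eq:lln} on the graph $(U,K)$. For each fixed $t>0$, the number of visits of $\widehat X$ to $v$ before time $tT$, divided by $Tx_v/2$, tends to $t$ in probability. By monotonicity, the convergence is uniform for $t$ in bounded sets. Hence the time of the $L_v$-th visit of $\widehat X$ to $v$, divided by $T$, differs from $2L_v/(Tx_v)$ by a term that tends to $0$ in probability.

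The sojourn ends at the least of these times. So its length divided by $T$ converges to an exponential variable of rate $y_\star/2$. Jointly, the exit vertex and exit edge converge to an independent pair, which equals $(v,e)$ with probability $y_e/y_\star$ for each $v\in U$ and $e\ni v$ outside $K$. This is the law of the first step from $\star$ in $E/K$. The limit does not depend on $u$.

\smallskip
\noindent\emph{Excursions.}
At a vertex $v\notin U$, all edges lie outside $K$, and $x_e/x_v\to y_e/y_v$. Thus every finite route from $v$ to its first arrival in $U$ has a probability that converges to its probability for the walk on $E/K$. These limits sum to $1$, since $E/K$ is finite and connected. So the laws of the initial segment and of an excursion converge in total variation to their counterparts on $E/K$. In particular, their lengths are tight.

\smallskip
\noindent\emph{The trajectory up to time $T$.}
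Apply the strong Markov property at the start of each sojourn and each excursion. The set $U$ is finite, and the limits above do not depend on the point of entry into $U$. So for every fixed $j$, the initial segment, the first $j$ sojourn lengths divided by $T$, and the first $j$ excursions converge jointly to independent variables with the laws just described.

After time is divided by $T$, the initial segment and each excursion have vanishing duration. The starting times of the excursions therefore converge to the points of a Poisson process of rate $y_\star/2$, independent of the limiting excursions. Almost surely this process has finitely many points in $[0,1]$ and none at $1$. So with probability tending to $1$, time $T$ falls within a sojourn. Moreover, the number of completed excursions converges to $M$, jointly with the initial segment and the excursions themselves. This proves the convergence of the counts indexed by $e\notin K$ and $v\notin U$.

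Finally, fix $\varepsilon\in(0,1)$. The first sojourn begins at a tight time, and lasts at least $\varepsilon T$ steps with probability tending to $\ee^{-\varepsilon y_\star/2}$. By \eqref{eq:lln}, the number of times that $\widehat X$ crosses any given directed edge of $K$ in $\varepsilon T$ steps tends to infinity in probability. Letting $\varepsilon\downarrow0$ shows that the counts indexed by $K$ and $U$ tend to infinity in probability. Hence $N(T)$ converges in law to $N^K(M)$. \qed

\end{document}
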